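\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Multi-Threshold Policies for the Age of System Instability: An Exact Optimality Condition and Bounds on Their Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor helps a remote controller stabilize a source by sending messages of different quality over a lossy channel. Increasing multi-threshold policies are known to be optimal for two message types, a linear penalty on the age of system instability, and a nonnegatively correlated Markov source. We allow any finite number of message types, any positive age-dependent probabilities of continued instability, and any nondecreasing unbounded penalty whose average is finite when the best message is always sent. We give an explicit condition under which increasing multi-threshold policies are optimal for all energy costs. The condition is also necessary whenever the best message can fail. Without the condition, these policies cost at most $1.3$ times the optimum, and no more than the optimum at doubled energy costs. For Markov sources they cost at most $8/7$ times the optimum. The constants $2$ and $8/7$ are best possible.
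\end{abstract}

\section{Introduction}
A remote controller in a cyber-physical system can correct only what is reported to it, and every report costs energy. The sensor must therefore decide when to report and in how much detail. Kriouile, Assaad, and Soleymani~\cite{kas} studied this decision using the Age of System Instability (AoSI), the number of consecutive slots that the source has spent in its unstable mode. Their main theorem states that an increasing multi-threshold policy is optimal: as AoSI grows, the sensor passes from silence to compressed messages and then to uncompressed ones. The theorem assumes a linear penalty and a Markov source whose probabilities $r_0$ and $r_1$ of remaining stable and unstable satisfy $r_0+r_1\ge1$.

These assumptions exclude disturbances that tend to die out with time. Consider a drone pushed off course by a gust. A detailed report is valuable when the gust begins, but may be wasted when the gust is nearly over. The growing penalty calls for richer messages, whereas the growing chance of spontaneous recovery calls for silence.

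This paper determines which effect prevails. We allow any finite number of message types and any positive age-dependent probabilities of continued instability. The penalty may be any nondecreasing unbounded function whose average is finite when the best message is always sent. As in~\cite{kas}, the channel and the stable mode are memoryless. Our results are of two kinds.
\begin{enumerate}
\item \textbf{Exact Optimality}: An explicit condition guarantees that an increasing multi-threshold policy is optimal for all energy costs. It is also necessary whenever the best message can fail (Theorem~\ref{th:exact}). In the model of~\cite{kas}, it replaces $r_0+r_1\ge1$ by
\[
r_0+\frac{2-c}{1-c}\,r_1\ge1,
\]
where $c$ is the probability of remaining unstable despite an uncompressed transmission.
\item \textbf{Bounded Loss}: Even if the condition fails, the best increasing multi-threshold policy costs at most $1.3$ times the optimum, and no more than the optimum at doubled energy costs (Theorem~\ref{th:general}). For Markov sources it costs at most $8/7$ times the optimum (Theorem~\ref{th:markov}). Neither $2$ nor $8/7$ can be lowered.
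\end{enumerate}

\subsection{Related Work}
The closest result is~\cite[Theorem~1]{kas}, whose model we extend. Threshold theorems with nonlinear penalties were proved for the age of incorrect information by Maatouk et al.~\cite{maatouk}, and for the age of consecutive error by Luo and Pappas~\cite{luo}. Both concern Markov sources and a binary transmission decision. More recent work optimizes multi-threshold policies for remote estimation~\cite{cosandal}, studies risk-aware scheduling for a semi-Markov source~\cite{vilni}, and proves threshold optimality in restart problems under a cost deterioration assumption~\cite{restart}. For general Markov decision processes (MDPs), sufficient conditions for monotone optimal policies come from submodularity~\cite{serfozo} and interval dominance~\cite{krishnamurthy}. Ni\~no-Mora links threshold optimality to the monotonicity of an index~\cite{nino06}, and our condition plays that role when there is one message type. His multi-action extension~\cite{nino22} gives sufficient conditions that are checked for given resource consumptions of all actions. The loss from requiring monotone policies is studied in medical treatment planning as the price of interpretability~\cite{garcia}.

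Our condition differs from these in that it involves only the best message, yet settles the question for all intermediate messages and all energy costs at once. Our loss bounds need no monotonicity of the source dynamics. Three ideas that we use are borrowed: the reduction of a ratio objective to a root-finding problem~\cite{dinkelbach}, the use of a running maximum as a monotone control, familiar from irreversible investment~\cite{riedel}, and the comparison with an optimum that has fewer resources~\cite{kp}.

\subsection{Paper Outline}
Section~\ref{sec:model} sets up the model and the optimization problem. Section~\ref{sec:main} states the optimality condition and the loss bounds. Section~\ref{sec:num} evaluates the condition and works out the extremal examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Networked System Description}
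In each slot the source is either stable or unstable. The sensor observes the mode and picks an action $\delta(t)\in\{0,\dots,K\}$, where $K\ge1$. Action $0$ is silence, and action $k\ge1$ sends a message of type $k$. A message is decoded with probability $\rho\in(0,1]$. Once decoded, it lets the controller enforce the stable mode in the next slot with probability $p_k$, where $0=p_0<p_1<\dots<p_K\le1$. We write
\[
\beta_k=1-\rho p_k,\qquad \beta=\beta_K,
\]
so that $1=\beta_0>\dots>\beta_K\ge0$. Action $k$ has energy cost $\lambda_k\ge0$, with $\lambda_0=0$.

\subsection{Semantic Metric Evolution}
The AoSI $s(t)$ is $0$ in the stable mode and grows by one in each unstable slot. Let $a_s\in(0,1]$ be the probability that an uncontrolled source with AoSI $s$ is unstable in the next slot. Then
\[
\Pr\big(s(t+1)=s+1\mid s(t)=s,\ \delta(t)=k\big)=a_s\beta_k,
\]
and otherwise $s(t+1)=0$. The sequence $(a_s)$ is arbitrary, so unstable periods need not be geometric. Define
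\[
R_s=\prod_{i=0}^{s-1}a_i,\qquad o_s=\frac{1-a_s}{a_s}.
\]
Thus $R_0=1$, and $o_s$ is the odds of being stable in the next slot without help.

We call the source \emph{Markov} if $a_0=1-r_0$ and $a_s=r_1$ for all $s\ge1$, with $r_0<1$ and $r_1>0$. Apart from the trivial case $r_0=1$, the source of~\cite{kas} is of this form, with $r_0+r_1\ge1$, $K=2$, $p_1=p$ and $p_2=q$.

\subsection{Problem Statement}
Throughout, the penalty $f$ is nondecreasing and unbounded, $f(0)=0$, and
\begin{equation}\label{eq:finite}
\sum_{s\ge1}R_s\beta^sf(s)<\infty.
\end{equation}
This says that always sending the best message has finite cost. It holds automatically for the penalty $f(s)=s$ of~\cite{kas}. Starting from $s(0)=0$, a causal policy $\pi$ has cost
\[
J(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t=0}^{T-1}\big(f(s(t))+\lambda_{\delta(t)}\big).
\]

A stationary policy is a sequence $\delta=(\delta_s)_{s\ge0}$, where $\delta_s$ is the action at AoSI $s$. It is an \emph{increasing multi-threshold policy} if $\delta_s$ is nondecreasing. Equivalently, there are thresholds $0\le n_1\le\dots\le n_K\le\infty$ such that $\delta_s\ge k$ exactly when $s\ge n_k$. Let $J^*(f,\lambda)$ and $J^\uparrow(f,\lambda)$ be the infima of $J$ over all causal policies and over increasing multi-threshold policies. Our aim is to compare them.

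For a stationary policy put
\[
P^\delta_{s,j}=\prod_{i=s}^{j-1}a_i\beta_{\delta_i},\qquad L^\delta=\sum_{j\ge0}P^\delta_{0,j}.
\]
Call $\delta$ \emph{proper} if $\sum_jP^\delta_{0,j}f(j)<\infty$. In that case $L^\delta<\infty$, and the renewal-reward theorem gives
\begin{equation}\label{eq:renewal}
J(\delta)=\frac1{L^\delta}\sum_{j\ge0}P^\delta_{0,j}\big(f(j)+\lambda_{\delta_j}\big).
\end{equation}
An improper policy has infinite cost, because either $f$ has infinite stationary mean or every state has long-run frequency zero.

\section{Main Result}\label{sec:main}
\subsection{MDP Formulation and Exact Optimality Condition}
For real $\vartheta$ and $x$, define
\begin{align}
V_\vartheta(s)&=\inf_\delta\sum_{j\ge s}P^\delta_{s,j}\big(f(j)+\lambda_{\delta_j}-\vartheta\big),\label{eq:V}\\
\phi(x)&=\min_{0\le k\le K}(\lambda_k+\beta_kx).\label{eq:phi}
\end{align}
The function $\phi$ is concave, has slopes in $[\beta,1]$, and satisfies $\phi(0)=0$ and $\phi(x)\le x$. Let $\kappa(x)$ be the smallest minimizer in~\eqref{eq:phi}. It is nondecreasing in $x$, since $\beta_k$ decreases in $k$.

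\begin{lemma}\label{lem:bellman}
There is a unique $\theta$ with $V_\theta(0)=0$. Put $V=V_\theta$, $x_s=a_sV(s+1)$ and $\delta^*_s=\kappa(x_s)$. Then $\theta\ge0$, $V\ge0$, and
\begin{equation}\label{eq:bellman}
\theta+V(s)=f(s)+\phi(x_s),\qquad s\ge0.
\end{equation}
Moreover, with $\Delta_s(k)=\lambda_k+\beta_kx_s-\phi(x_s)\ge0$:
\begin{enumerate}
\item[(a)] $\sum_{j\ge s}P^{\delta^*}_{s,j}(1+f(j))<\infty$ for every $s$.
\item[(b)] Every proper policy satisfies
\begin{equation}\label{eq:regret}
J(\delta)=\theta+\frac1{L^\delta}\sum_{s\ge0}P^\delta_{0,s}\Delta_s(\delta_s).
\end{equation}
\item[(c)] $J^*(f,\lambda)=J(\delta^*)=\theta$, and each $x_s$ is continuous in $\lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bellman}.
\end{IEEEproof}

Our condition compares the growth of the penalty with the growth of the odds $o_s$. For $n\ge0$, let
\begin{equation}\label{eq:bn}
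b_n=\frac{\sum_{s=0}^nR_s\big(f(n+1)-f(s)\big)}{R_n+o_n\sum_{s=0}^nR_s},
\end{equation}
and, with the convention $0^0=1$,
\begin{multline}\label{eq:Dn}
D_n=\sum_{s>n}R_{s+1}\beta^{s-n-1}\big[f(s+1)-f(n+1)\\
-b_n(o_s-o_n)\big].
\end{multline}
The series converges absolutely, by~\eqref{eq:finite} and the identity $R_{s+1}o_s=R_s-R_{s+1}$. It involves neither the energy costs nor the intermediate message types.

\begin{theorem}\label{th:exact}
(a) If $D_n\ge0$ for all $n\ge0$, then for every choice of energy costs the optimal policy $\delta^*$ is an increasing multi-threshold policy.

(b) If $\beta>0$ and $D_n<0$ for some $n$, then there are costs $0<\lambda_1<\dots<\lambda_K$ for which no increasing multi-threshold policy is optimal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{corollary}\label{cor:markov}
For a Markov source, put $c=r_1\beta$. Then $D_n\ge0$ for all $n$ if and only if
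\[
(1-r_0)f(1)\le r_1(1-c)\sum_{j\ge0}c^jf(j+2).
\]
For $f(s)=s$, this is
\begin{equation}\label{eq:region}
r_0+\frac{2-c}{1-c}\,r_1\ge1,
\end{equation}
which holds for every channel when $r_0+2r_1\ge1$.
\end{corollary}
\begin{IEEEproof}
For $s>n\ge1$ we have $o_s=o_n$, so $D_n\ge0$. For $n=0$ we have $b_0=a_0f(1)$ and $o_s-o_0=1/r_1-1/a_0$. Hence
\[
D_0=a_0\sum_{j\ge0}c^j\big[r_1f(j+2)-a_0f(1)\big].
\]
Finally, $(1-c)\sum_jc^j(j+2)=(2-c)/(1-c)$.
\end{IEEEproof}

\begin{corollary}\label{cor:odds}
If $f(1)>0$ and $o_s/f(s+1)$ is nonincreasing in $s\ge0$, then $D_n\ge0$ for all $n$.
\end{corollary}
\begin{IEEEproof}
The bracket in~\eqref{eq:Dn} is nonnegative if $o_s\le o_n$. If $o_s>o_n$, the hypothesis forces $o_n>0$. Since $b_no_n\le f(n+1)$,
\begin{align*}
b_n(o_s-o_n)&\le f(n+1)(o_s/o_n-1)\\
&\le f(s+1)-f(n+1),
\end{align*}
so the bracket is again nonnegative.
\end{IEEEproof}

For example, with $f(s)=s$, Corollary~\ref{cor:odds} covers $a_s=\nu/(\nu+s+1)$ for every $\nu>0$, although spontaneous recovery then becomes almost certain at large ages.

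\subsection{Construction of Near-Optimal Multi-Threshold Policies}
We now drop the condition on $D_n$. An increasing multi-threshold policy can always be obtained by taking the running maximum $\max_{j\le s}\delta^*_j$ of the optimal policy. The next theorem bounds its cost.

\begin{theorem}\label{th:general}
Let $\alpha,\xi\ge1$ satisfy
\begin{equation}\label{eq:pair}
(1-e^{-y})\Big(\frac1\xi+\frac1{\alpha y}\Big)\le1\quad\text{for all }y>0.
\end{equation}
Let $\bar\delta$ be the running maximum of the policy $\delta^*$ for the problem $(\alpha f,\xi\lambda)$. Then the cost of $\bar\delta$ in the problem $(f,\lambda)$ is at most $J^*(\alpha f,\xi\lambda)$. In particular,
\begin{align}
J^\uparrow(f,\lambda)&\le J^*(f,2\lambda),\label{eq:two}\\
J^\uparrow(f,\lambda)&\le\gamma\,J^*(f,\lambda),\label{eq:gamma}
\end{align}
where $\gamma=\max_{y>0}(1-e^{-y})(1+1/y)\approx1.2984$.

The constant $2$ in~\eqref{eq:two} cannot be lowered, even for Markov sources with $f(s)=s$. The constant in~\eqref{eq:gamma} cannot be lowered below $(1+\sqrt2)/2$.
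\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

Inequality~\eqref{eq:two} has a consequence that does not mention energy costs. A \emph{mixture} below draws one of finitely many policies at time $0$ and follows it forever.

\begin{corollary}\label{cor:budget}
Suppose a causal policy has average penalty $\bar f<\infty$ and sends type $k$ with frequency $\bar u_k$, both defined as upper limits of expected time averages. For every $\varepsilon>0$, some mixture of increasing multi-threshold policies has average penalty at most $\bar f+\varepsilon$ and sends each type $k$ with frequency at most $2\bar u_k+\varepsilon$.
\end{corollary}
\begin{IEEEproof}
Each mixture of proper increasing policies yields a vector of average penalty and frequencies. Let $\mathcal C\subset\mathbb R_+^{K+1}$ be the closure of the set of points that dominate such a vector coordinatewise. It is nonempty and convex.

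If $(\bar f,2\bar u)\notin\mathcal C$, some linear form with nonnegative coefficients $(w,\lambda_1,\dots,\lambda_K)$ is strictly smaller at this point than its infimum over $\mathcal C$. This remains true if $w$ is increased slightly, so after scaling we may take $w=1$. Then $J^*(f,2\lambda)<J^\uparrow(f,\lambda)$, contradicting~\eqref{eq:two}.
\end{IEEEproof}

For Markov sources we obtain the exact worst-case loss.

\begin{theorem}\label{th:markov}
For every Markov source, $\delta^*_s$ is nondecreasing on $s\ge1$ and equals $K$ for all large $s$. Moreover,
\[
J^\uparrow(f,\lambda)\le\tfrac87\,J^*(f,\lambda).
\]
The constant $8/7$ cannot be lowered, even for $K=2$ and $f(s)=s$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:markov}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:region} evaluates~\eqref{eq:region} for the values $\rho=0.1$ and $q=0.9$ used in~\cite{kas}. For $r_1\ge0.392$, no restriction on $r_0$ remains.

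\begin{table}[h]
\centering
\caption{Smallest admissible $r_0$, rounded up}
\label{tab:region}
\begin{tabular}{lcccc}
\toprule
$r_1$ & $0.1$ & $0.2$ & $0.3$ & $0.4$\\
\midrule
Condition of~\cite{kas} & $0.9$ & $0.8$ & $0.7$ & $0.6$\\
Exact condition~\eqref{eq:region} & $0.790$ & $0.556$ & $0.288$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The next two examples give the lower bounds in Theorems~\ref{th:general} and~\ref{th:markov}. In both, $K$ is arbitrary and $\lambda_1=\dots=\lambda_K=\ell$. A small perturbation makes the costs strictly increasing, since $J^*$ and $J^\uparrow$ are $1$-Lipschitz in $\lambda$ for the maximum norm. All error terms are uniform over stationary policies.

\emph{Example 1.} Take $f(s)=s$, $r_0=0$, $r_1=\varepsilon$, and $\ell=(1-\beta)/(2+2\beta)$. By~\eqref{eq:renewal},
\[
J(\delta)=\frac{\lambda_{\delta_0}+\beta_{\delta_0}(1+\lambda_{\delta_1})}{1+\beta_{\delta_0}}+O(\varepsilon).
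\]
Let $\varepsilon\to0$. An increasing policy with $\delta_0=0$ costs at least $1/2$. One with $\delta_0\ge1$ costs at least $\ell+\beta/(1+\beta)=1/2$.

With energy costs multiplied by $\xi$, a policy with $(\delta_0,\delta_1)=(K,0)$ costs $(\xi\ell+\beta)/(1+\beta)$. This is below $1/2$ whenever $\xi<1+\beta$. For $\xi=1$ and $\beta=1/3$ it equals $7/16$.

\emph{Example 2.} Take $f(s)=\max(s-1,0)$, $a_1=1$, $a_s=\varepsilon$ for $s\ne1$, and $\beta=\ell=\sqrt2-1$. A policy with $\delta_0\ge1$ costs at least $\ell-O(\varepsilon)$. If $\delta_0=0$, then
\[
J(\delta)=\varepsilon\big[\lambda_{\delta_1}+\beta_{\delta_1}(1+\lambda_{\delta_2})\big]+O(\varepsilon^2).
\]
For an increasing policy the bracket is at least $\min(1,2\beta+\beta^2)=1$. For $(\delta_1,\delta_2)=(K,0)$ it equals $2\beta$. Hence $\liminf_{\varepsilon\to0}J^\uparrow/J^*\ge1/(2\beta)=(1+\sqrt2)/2$.

\section{Conclusion}\label{sec:concl}
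For the model of Section~\ref{sec:model} with a best message that can fail, we have characterized the sources and penalties for which increasing multi-threshold policies are optimal at all energy costs. Whether or not the condition holds, twice the energy compensates for the restriction to such policies, and for Markov sources the cost rises by a factor of at most $8/7$. Both constants are sharp. For general sources we have not determined the exact worst-case cost ratio. It lies between $(1+\sqrt2)/2\approx1.207$ and $\gamma\approx1.298$.

\begin{thebibliography}{99}
\bibitem{kas} S.~Kriouile, M.~Assaad, and T.~Soleymani, ``Semantics of instability in networked control,'' arXiv:2501.13226, 2025.
\bibitem{maatouk} A.~Maatouk, M.~Assaad, and A.~Ephremides, ``The age of incorrect information: An enabler of semantics-empowered communication,'' \emph{IEEE Trans. Wireless Commun.}, vol.~22, no.~4, pp.~2621--2635, 2023.
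\bibitem{luo} J.~Luo and N.~Pappas, ``On the cost of consecutive estimation error: Significance-aware non-linear aging,'' arXiv:2410.03637, 2024.
\bibitem{cosandal} I.~Cosandal, S.~Ulukus, and N.~Akar, ``Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies,'' arXiv:2606.32010, 2026.
\bibitem{vilni} S.~Sadeghi Vilni and R.~Wichman, ``Risk-aware AoII-based scheduling with hybrid transmission for a semi-Markov source,'' arXiv:2606.11905, 2026.
\bibitem{restart} K.~Avrachenkov, A.~Piunovskiy, and Y.~Zhang, ``Threshold structure of optimal policies in restart POMDPs,'' arXiv:2608.10936, 2026.
\bibitem{serfozo} R.~F. Serfozo, ``Monotone optimal policies for Markov decision processes,'' \emph{Math. Programming Study}, vol.~6, 1976.
\bibitem{krishnamurthy} V.~Krishnamurthy, ``Interval dominance based structural results for Markov decision process,'' \emph{Automatica}, vol.~153, 111024, 2023.
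\bibitem{nino06} J.~Ni\~no-Mora, ``Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues,'' \emph{Math. Oper. Res.}, vol.~31, no.~1, 2006.
\bibitem{nino22} J.~Ni\~no-Mora, ``Multi-gear bandits, partial conservation laws, and indexability,'' \emph{Mathematics}, vol.~10, 2497, 2022.
\bibitem{garcia} G.-G.~P. Garcia, L.~N. Steimle, W.~J. Marrero, and J.~B. Sussman, ``Interpretable policies and the price of interpretability in hypertension treatment planning,'' \emph{Manuf. Serv. Oper. Manag.}, vol.~26, no.~1, 2024.
\bibitem{dinkelbach} W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol.~13, no.~7, 1967.
\bibitem{riedel} F.~Riedel and X.~Su, ``On irreversible investment,'' \emph{Finance and Stochastics}, vol.~15, no.~4, 2011.
\bibitem{kp} B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol.~47, no.~4, 2000.
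\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}
\emph{The Bellman equation.} Since $f(j)\to\infty$, the sums in~\eqref{eq:V} are bounded below uniformly in $\delta$. By~\eqref{eq:finite}, the sum for $\delta\equiv K$ is finite. These facts hold for all real $(\vartheta,\lambda_1,\dots,\lambda_K)$. Thus $V_\vartheta(s)$ is a finite concave function of these variables, and hence continuous. Separating the first term gives
\[
V_\vartheta(s)=f(s)-\vartheta+\phi\big(a_sV_\vartheta(s+1)\big).
\]
For nonnegative costs $V_0(0)\ge0$, and $V_\vartheta(0)+\vartheta$ is nonincreasing in $\vartheta$. So there is a unique root $\theta$, it is nonnegative, and~\eqref{eq:bellman} holds.

We prove $V(s)\ge0$ by induction from $V(0)=0$. If $f(s)\ge\theta$, then $V(s+1)\ge0$ by~\eqref{eq:V}. Otherwise $x_s\ge\phi(x_s)=V(s)+\theta-f(s)>0$, so $V(s+1)>0$.

\emph{Parts (a) and (b).} For any $\delta$ and $N>s$, equation~\eqref{eq:bellman} telescopes to
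\begin{multline}\label{eq:tele}
\sum_{j=s}^{N-1}P^\delta_{s,j}\big(f(j)+\lambda_{\delta_j}-\theta\big)+P^\delta_{s,N}V(N)\\
=V(s)+\sum_{j=s}^{N-1}P^\delta_{s,j}\Delta_j(\delta_j).
\end{multline}
For $\delta=\delta^*$ the right side is $V(s)$. Since $V(N)\ge0$ and $f(j)-\theta\ge(1+f(j))/2$ for large $j$, part (a) follows. For proper $\delta$, definition~\eqref{eq:V} gives
\[
0\le P^\delta_{0,N}V(N)\le\sum_{j\ge N}P^\delta_{0,j}\big(f(j)+\lambda_{\delta_j}-\theta\big)\to0.
\]
Now~\eqref{eq:tele} with $s=0$ and~\eqref{eq:renewal} give (b). In particular, $J(\delta^*)=\theta$.

\emph{Part (c).} Fix $\vartheta<\theta$, so that $V_\vartheta(0)>0$. For $N$ with $f(N)\ge\vartheta$, consider the sets
\[
\Big\{\delta:\ \sum_{j=0}^NP^\delta_{0,j}\big(f(j)+\lambda_{\delta_j}-\vartheta\big)>0\Big\}.
\]
They are open, increase with $N$, and cover the compact product space of stationary policies. Choose $N$ for which the set is the whole space.

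For $1\le s\le N$, define $g(s)$ as in~\eqref{eq:V} with the sum stopped at $j=N$. Put $g(s)=0$ for all other $s$. Then
\[
\vartheta+g(s)\le f(s)+\phi\big(a_sg(s+1)\big).
\]
This holds at $s=0$ by the choice of $N$, with equality for $1\le s\le N$, and for $s>N$ because $f(s)\ge\vartheta$. Under any causal policy, the expected cost in slot $t$ is therefore at least
\[
\vartheta+\mathbb E\,g(s(t))-\mathbb E\,g(s(t+1)).
\]
As $g$ is bounded, $J(\pi)\ge\vartheta$. Letting $\vartheta\uparrow\theta$ gives $J^*=\theta$.

Finally, $J^*$ is Lipschitz in $\lambda$. Together with the joint continuity of $V_\vartheta(s)$, this shows that $x_s$ is continuous in $\lambda$.

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
\subsection{Past and Future Averages}
For a parameter $b\ge0$, define
\begin{align*}
h_s&=f(s+1)-o_sb,\\
A_n&=\frac{R_nb+\sum_{s\le n}R_sf(s)}{S_n}, &S_n&=\sum_{s\le n}R_s,\\
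B_n&=\frac{\sum_{s\ge n}R_{s+1}\beta^{s-n}h_s}{G_n}, &G_n&=\sum_{s\ge n}R_{s+1}\beta^{s-n}.
\end{align*}
Using $R_{n+1}o_n=R_n-R_{n+1}$, we find
\begin{align*}
S_{n+1}A_{n+1}&=S_nA_n+R_{n+1}h_n,\\
G_nB_n&=R_{n+1}h_n+\beta G_{n+1}B_{n+1}.
\end{align*}
So $A_{n+1}$ is a convex combination of $A_n$ and $h_n$, and $B_n$ is a convex combination of $h_n$ and $B_{n+1}$.

By~\eqref{eq:bn}, $h_n-A_n$ has the sign of $b_n-b$. The difference $B_{n+1}-h_n$ is affine in $b$, is nonnegative at $b=0$, and equals $D_n/G_{n+1}$ at $b=b_n\ge0$. Consequently, if $D_n\ge0$, then for every $b\ge0$,
\begin{equation}\label{eq:impl}
A_n\le h_n\ \Longrightarrow\ h_n\le B_{n+1}.
\end{equation}
Under the same hypothesis we also have
\begin{equation}\label{eq:prop}
A_n\le B_n\ \Longrightarrow\ A_{n+1}\le B_n\le B_{n+1}.
\end{equation}
To see this, assume $A_n\le B_n$. If $A_n\le h_n$, then $h_n\le B_{n+1}$ by~\eqref{eq:impl}. Otherwise $h_n<B_n$, which also forces $h_n\le B_{n+1}$. In both cases $h_n\le B_n\le B_{n+1}$, and $A_{n+1}\le\max(A_n,h_n)\le B_n$.

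Next, for $\eta\ge0$ define
\begin{equation}\label{eq:H}
H(s)=\sum_{j\ge s}\frac{R_j}{R_s}\beta^{j-s}\big(f(j)+(1-\beta)b-\eta\big).
\end{equation}
Since $\sum_{j\ge s}R_{j+1}\beta^{j-s}o_j=R_s-(1-\beta)G_s$, we obtain
\begin{equation}\label{eq:HB}
R_s\big(a_sH(s+1)-b\big)=G_s(B_s-\eta).
\end{equation}

\subsection{Sufficiency}
Assume that every $D_n$ is nonnegative. As $\kappa$ is nondecreasing, it suffices to show that $x_s$ is nondecreasing. Suppose not, and let $n$ be the first index with $x_{n+1}<x_n$. Take
\[
b=x_n,\qquad\eta=\theta+b-\phi(b)\ge0.
\]

For $s\le n$ we have $x_s\le b$, and hence $\phi(x_s)\ge\phi(b)-b+x_s$. By~\eqref{eq:bellman},
\begin{equation}\label{eq:past}
V(s)\ge f(s)-\eta+a_sV(s+1),\qquad s\le n.
\end{equation}
Multiply by $R_s$ and sum. Since $V(0)=0$ and $R_{n+1}V(n+1)=R_nb$, we get $A_n\le\eta$. Since $x_{n+1}<b$, we also have
\[
b/a_n=V(n+1)\le f(n+1)-\theta+\phi(b),
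\]
that is, $\eta\le h_n$.

Now~\eqref{eq:impl} gives $A_n\le\eta\le h_n\le B_{n+1}$, and so $A_{n+1}\le B_{n+1}$. Repeated use of~\eqref{eq:prop} yields $B_s\ge\eta$ for all $s>n$. By~\eqref{eq:HB},
\begin{equation}\label{eq:above}
a_sH(s+1)\ge b,\qquad s>n.
\end{equation}
All slopes of $\phi$ are at least $\beta$. Therefore, for $s>n$,
\begin{align*}
H(s)&=f(s)-\theta+\phi(b)+\beta\big(a_sH(s+1)-b\big)\\
&\le f(s)-\theta+\phi\big(a_sH(s+1)\big)\\
&\le f(s)-\theta+\lambda_{\delta^*_s}+\beta_{\delta^*_s}a_sH(s+1).
\end{align*}
Subtract~\eqref{eq:bellman} and iterate. Using $V\ge0$ and $\beta\le\beta_k$, we get for every $N>s$
\begin{align*}
H(s)-V(s)&\le P^{\delta^*}_{s,N}\big(H(N)-V(N)\big)\\
&\le\sum_{j\ge N}P^{\delta^*}_{s,j}\big(f(j)+b\big).
\end{align*}
The last sum tends to $0$ by Lemma~\ref{lem:bellman}(a). Thus $V(n+2)\ge H(n+2)$, and~\eqref{eq:above} gives $x_{n+1}\ge b$. This is a contradiction.

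\subsection{Necessity}
Let $\beta>0$, and suppose that an increasing multi-threshold policy is optimal whenever $0<\lambda_1<\dots<\lambda_K$. Fix $n$. We show that $D_n\ge0$.

For $b\ge0$, take $\lambda_k=b\sqrt{(1-\beta_k)(1-\beta)}$. For $b>0$ these costs are strictly increasing, and for $0<k<K$,
\[
\lambda_k+\beta_kx>b+\beta_k(x-b)\ge\min\{x,\ b+\beta(x-b)\}.
\]
So $\phi(x)=\min\{x,b+\beta(x-b)\}$, a formula that also holds at $b=0$. For $b>0$, action $0$ attains the minimum exactly when $x\le b$, action $K$ exactly when $x\ge b$, and no other action does.

All $P^\delta_{0,s}$ are positive. By~\eqref{eq:regret}, an optimal stationary policy attains this minimum at every $x_s$. For $b>0$, an optimal increasing policy thus stays silent below some $m\le\infty$ and uses action $K$ from $m$ on. Define
\begin{align*}
I_+&=\{b\ge0:\ x_s\ge b\text{ for all }s\ge n\},\\
I_-&=\{b\ge0:\ x_s\le b\text{ for all }s\le n\}.
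\end{align*}
Both sets are closed, by Lemma~\ref{lem:bellman}(c). We have $0\in I_+$. A positive $b$ lies in $I_+$ if $m\le n$, and in $I_-$ if $m>n$.

The set $I_-$ is nonempty. Indeed, the policy with finite threshold $m$ is proper and transmits with frequency
\[
\frac{M_m}{M_m+\sum_{s<m}R_s},\qquad M_m=\sum_{j\ge0}R_{m+j}\beta^j.
\]
This frequency is strictly decreasing in $m$, because $M_m$ is positive and nonincreasing. For large $b$, threshold $n+1$ is therefore cheaper than every threshold $m\le n$.

As $[0,\infty)$ is connected, there is some $b\in I_+\cap I_-$. For this $b$ we have $x_n=b=\phi(b)$. Take $\eta=\theta$. Then~\eqref{eq:past} holds with equality, so $A_n=\theta$. Since $x_{n+1}\ge b$,
\[
b/a_n=V(n+1)\ge f(n+1)-\theta+b.
\]
Hence $h_n\le\theta=A_n$, which means $b\ge b_n$.

Furthermore, $H(s)$ is the sum in~\eqref{eq:V} for $\delta\equiv K$, so $H\ge V$. Thus $a_{n+1}H(n+2)\ge x_{n+1}\ge b$, and~\eqref{eq:HB} gives $B_{n+1}\ge\theta\ge h_n$. The affine function $B_{n+1}-h_n$ is therefore nonnegative at $0$ and at a point $b\ge b_n$. It is then nonnegative at $b_n$, and so $D_n\ge0$.

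\section{Proof of Theorem~\ref{th:general}}\label{app:general}
We rename $(\alpha f,\xi\lambda)$ as $(f,\lambda)$ and use the notation of Lemma~\ref{lem:bellman}. We must show that $\bar\delta_s=\kappa(\max_{j\le s}x_j)$ costs at most $\theta$ in the problem $(f/\alpha,\lambda/\xi)$. This policy is proper because $\bar\delta\ge\delta^*$. Write $P=P^{\bar\delta}$ and $v_s=\phi(x_s)\ge0$, so that $v_0=\theta$.

\subsection{Reduction to One Block}
Call $m$ a \emph{record} if $x_m>x_j$ for all $j<m$. In particular, $0$ is a record. Let $m$ be a record and $n\ge1$, and suppose that $x_s\le x_m$ for $m\le s<m+n$. On this block $\bar\delta$ uses the single action $k=\kappa(x_m)$. We will prove
\begin{multline}\label{eq:block}
\frac{\lambda_k}{\xi}\sum_{j=0}^{n-1}P_{m,m+j}+\sum_{j=1}^nP_{m,m+j}\Big(\frac{f(m+j)}\alpha-\theta\Big)\\
+P_{m,m+n}v_{m+n}\le v_m.
\end{multline}
Given this, split $\{0,\dots,N-1\}$ into blocks that start at the records. Multiply each inequality by $P_{0,m}$ and add. The $v$ terms telescope, and $v_N\ge0$ gives
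\[
\sum_{s=0}^{N-1}P_{0,s}\frac{\lambda_{\bar\delta_s}}\xi+\sum_{s=1}^NP_{0,s}\Big(\frac{f(s)}\alpha-\theta\Big)\le\theta.
\]
Letting $N\to\infty$ and using~\eqref{eq:renewal} yields the required bound.

\subsection{Proof of the Block Inequality}
If $v_m>0$, put $w=v_m/x_m$ and $\tau=\beta_k/w$. If $v_m=0$, then $\lambda_k=\beta_kx_m=0$, and we put $w=\beta_k$ and $\tau=1$. In both cases $w,\tau\in[0,1]$ and
\[
\beta_k=\tau w,\qquad\lambda_k=(1-\tau)v_m.
\]
By concavity, $\phi(x)\ge wx$ on $[0,x_m]$. If $w=0$, both sides of~\eqref{eq:block} vanish, so assume $w>0$.

Let $Q_j=w^jR_{m+j}/R_m$. Then $1=Q_0\ge\dots\ge Q_n>0$ and $P_{m,m+j}=\tau^jQ_j$. For $s$ in the block,
\[
v_s\ge wx_s=wa_s\big(f(s+1)-\theta+v_{s+1}\big).
\]
Iterating gives $F+Z\le v_m$, where
\[
F=\sum_{j=1}^nQ_j\big(f(m+j)-\theta\big),\qquad Z=Q_nv_{m+n}\ge0.
\]
Put $\mu=\sum_{j=1}^nQ_j$ and
\[
\bar\tau=\frac1\mu\sum_{j=1}^n\tau^jQ_j,\qquad E=(1-\tau)\sum_{j=0}^{n-1}\tau^jQ_j.
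\]
Note that $\bar\tau\ge\tau^n$ and $E\le1-\tau^n$.

The sequence $\tau^j$ is nonincreasing and $f(m+j)$ is nondecreasing. By Chebyshev's sum inequality with weights $Q_j$, the second sum in~\eqref{eq:block} is at most
\[
\bar\tau\sum_{j=1}^nQ_j\Big(\frac{f(m+j)}\alpha-\theta\Big)\le\bar\tau\min\Big(F,\frac F\alpha\Big).
\]
Here we used $f\ge0$, $\theta\ge0$ and $\alpha\ge1$. If $F\le0$, then $\bar\tau F+\tau^nZ\le\tau^n(F+Z)$. If $F>0$, then $\bar\tau F/\alpha+\tau^nZ\le\max(\bar\tau/\alpha,\tau^n)(F+Z)$. In both cases the left side of~\eqref{eq:block} is at most
\[
v_m\Big[\frac E\xi+\max\Big(\frac{\bar\tau}\alpha,\tau^n\Big)\Big].
\]
Since $E/\xi+\tau^n\le1$, it remains to show that
\begin{equation}\label{eq:last}
E/\xi+\bar\tau/\alpha\le1.
\end{equation}

For $\tau=0$ we have $(E,\bar\tau)=(1,0)$, and for $\tau=1$ we have $(E,\bar\tau)=(0,1)$, so~\eqref{eq:last} holds. Otherwise write $\tau=e^{-2u}$ with $u>0$, and set $y=2(\mu+1)u$. Let $Y$ be a random variable on $\{0,\dots,n\}$ with $\Pr(Y\ge j)=Q_j$. Its mean is $\mu$, so $\mathbb E\,\tau^Y\ge\tau^\mu$ by Jensen's inequality. Therefore
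\[
E\le1-\mathbb E\,\tau^{Y+1}\le1-e^{-y}.
\]
Since $\sinh u\ge u$ and $\sinh(z)/z$ increases for $z>0$, we also have
\begin{align*}
\bar\tau&=\frac{\tau(1-\mathbb E\,\tau^Y)}{\mu(1-\tau)}\le\frac{\tau(1-\tau^\mu)}{\mu(1-\tau)}=e^{-y/2}\,\frac{\sinh(\mu u)}{\mu\sinh u}\\
&\le e^{-y/2}\,\frac{\sinh(y/2)}{y/2}=\frac{1-e^{-y}}y.
\end{align*}
Now~\eqref{eq:pair} gives~\eqref{eq:last}, which proves~\eqref{eq:block}.

\subsection{The Constants}
For $(\alpha,\xi)=(1,2)$, condition~\eqref{eq:pair} is equivalent to $\tanh(y/2)\le y/2$. This proves~\eqref{eq:two}. For $\alpha=\xi=\gamma$ it holds by the definition of $\gamma$, and $J^*(\gamma f,\gamma\lambda)=\gamma J^*(f,\lambda)$ gives~\eqref{eq:gamma}. The maximum defining $\gamma$ is attained at the positive root $y\approx1.793$ of $e^y=1+y+y^2$.

Given $1\le\xi<2$, Example~1 with $\beta>\xi-1$ and small $\varepsilon$ has $J^\uparrow(f,\lambda)>J^*(f,\xi\lambda)$. So the constant $2$ is best possible. Example~2 gives the lower bound $(1+\sqrt2)/2$.

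\section{Proof of Theorem~\ref{th:markov}}\label{app:markov}
Since $a_s=r_1$ for $s\ge1$ and $f$ is nondecreasing, a shift of the index in~\eqref{eq:V} shows that $V$ is nondecreasing on $s\ge1$. The same then holds for $x_s$ and $\delta^*_s$. Also $x_s\ge r_1(f(s+1)-\theta)\to\infty$, so $\delta^*_s=K$ for large $s$.

Put $k=\delta^*_0$ and $i=\delta^*_1$. If $k\le i$, then $\delta^*$ is increasing and the bound is immediate. Assume $k>i$, so that $x_0>x_1$. With $\sigma=r_1/a_0$ we have
\[
x_1=r_1V(2)\ge r_1V(1)=\sigma x_0,
\]
and hence $\sigma<1$. Let $\tau=\beta_k/\beta_i$ and $z=a_0\beta_k$. Then $0\le z\le\tau<1$.

Consider two increasing policies. The policy $\delta^-$ is $\delta^*$ with the action at $s=0$ lowered to $i$. The policy $\delta^+$ is given by $\delta^+_s=\max(k,\delta^*_s)$. Both are proper by Lemma~\ref{lem:bellman}(a). Define
\[
g=\min\{J(\delta^-),J(\delta^+)\}-\theta,\quad u=\Delta_0(i),\quad w=\Delta_1(k).
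\]
We must show that $\theta\ge7g$.

Since $L^{\delta^-}\ge1+a_0\beta_i$, identity~\eqref{eq:regret} gives $u\ge g(1+a_0\beta_i)$. Thus
\begin{equation}\label{eq:u}
\tau u\ge g(\tau+z).
\end{equation}

The policy $\delta^+$ differs from $\delta^*$ only at states $s\ge1$ with $j=\delta^*_s<k$. At such a state, $x_s\ge x_1$ implies
\begin{align*}
\Delta_s(k)&=\lambda_k-\lambda_j-(\beta_j-\beta_k)x_s\\
&\le\lambda_k-\lambda_j-(\beta_j-\beta_k)x_1\le w.
\end{align*}
Moreover, $r_1\beta_k=\sigma z$ gives $L^{\delta^+}\le1+z/(1-\sigma z)$. By~\eqref{eq:regret},
\[
g\le w\Big(1-\frac1{L^{\delta^+}}\Big)\le\frac{wz}{1+(1-\sigma)z}.
\]
If $z=0$, then $g=0$ and we are done. Otherwise
\begin{equation}\label{eq:w}
\frac w{1-\sigma}\ge g\Big(\frac1z+1\Big).
\end{equation}

Finally, $\theta=\phi(x_0)$ gives $\theta+u=\lambda_i+\beta_ix_0\ge\beta_ix_0$. Hence
\[
u+w=(\beta_i-\beta_k)(x_0-x_1)\le(1-\tau)(1-\sigma)(\theta+u).
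\]
Divide by $1-\sigma$ and use $u/(1-\sigma)\ge u$. With~\eqref{eq:u}, \eqref{eq:w} and $z\le\tau<1$, we obtain
\begin{align*}
(1-\tau)\theta&\ge\tau u+\frac w{1-\sigma}\ge g\Big(\tau+1+z+\frac1z\Big)\\
&\ge g\Big(2\tau+1+\frac1\tau\Big)\\
&=g\Big(7(1-\tau)+\frac{(3\tau-1)^2}\tau\Big).
\end{align*}
Therefore $\theta\ge7g$, and $J^\uparrow\le\frac87J^*$.

In Example~1 with $\beta=1/3$, the lower limit of $J^\uparrow/J^*$ as $\varepsilon\to0$ is at least $(1/2)/(7/16)=8/7$. The constant is therefore best possible.

\end{document}
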